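# Maneuvering large rigid formations with logarithmic distortion under measurement mismatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion parameters let a rigid formation translate and rotate without messages or a common frame. We determine how the distortion caused by sensing errors grows with the size of such a formation. The agents are single integrators that densely fill a fixed union of cubes in $\mathbb R^m$, $m\ge2$, dilated by a power of two $N$. They have a fixed, sufficiently large sensing radius, time-varying measurement errors of size $\delta$, and bounded velocity disturbances. For $\delta\le c/\log^2N$, we construct a memoryless, frame-free law that executes a prescribed rigid motion and keeps an initial distortion of $\delta$ below $O(\delta\log N)$ forever. This order is optimal among memoryless, frame-free laws that generate the motion at the desired shape, provided the disturbance bound is positive and at least the speed times $\delta\log_2N$. High-gain gradient control suffers distortion of order at least $\min\{1,\delta N\}$. A second law needs no knowledge of $\delta$ and is locally input-to-state stable with gain $O(\log^4N)$.

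**Index Terms.** Formation control, rigid formation, motion control, scalability.

## I. Introduction

Gradient control stabilizes a rigid formation from relative positions measured in unrelated local frames [1]. If neighbors disagree about their distance, the formation deforms and drifts [2]. Garcia de Marina, Jayawardhana and Cao [3] turned this effect into a design tool. Their deliberate mismatches, called motion parameters, generate a prescribed translation and rotation, and a large gain makes the moving shape locally exponentially stable. They left open the effect of undesired mismatches on the maneuver.

Estimators can compensate structured mismatches [4], and the recent theory in [5] treats constant biases for a wide class of controllers. These results concern a fixed formation, and [5] explicitly leaves out time-varying errors and imperfect actuation. For a swarm, the dependence on size is decisive, because sensors do not improve as robots are added. We therefore ask how large a formation can be maneuvered with sensors of a given accuracy.

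Known limits point in two directions. Local, spatially invariant linear feedback loses coherence in large low-dimensional networks [6]. Homogeneous chains of double integrators are string unstable even under nonlinear, communicating digital control [7]. In contrast, neighboring clocks in a network can be synchronized with an error logarithmic in its diameter, and this is optimal [8]–[10]. Clock algorithms do not carry over to the agents of [3]. Applying them to each coordinate requires a common frame, and local measurements do not tell an agent how its neighborhood is rotated relative to the rest of the swarm.

We show that logarithmic distortion is nevertheless attainable for dense formations of diameter of order $N$, starting near the desired shape. The laws are static, time-invariant and locally Lipschitz, and they use only relative positions of nearby agents. There are three main results.

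1. One law, independent of the error bounds, is locally input-to-state stable with gain $O(\log^4N)$ from measurement errors to distortion. Without errors it converges exponentially to the exact maneuver. Its basin has radius $c/\log^2N$, and the required feedback gain is the speed times a power of $\log N$ (Theorem V.1).
2. If an error bound $\delta\le c/\log^2N$ is known, an initial distortion of at most $\delta$ never exceeds $C\delta\log N$ (Theorem VI.1). This permits sizes up to $\exp(c/\sqrt\delta)$. High-gain gradient control loses the shape at size of order $1/\delta$ (Proposition III.1).
3. The order $\delta\log N$ is optimal for memoryless, frame-free laws, unless the disturbances are very small. When speeds exceed the disturbance by at most a power of $\log N$, even a centralized controller with a common frame gains at most a factor $O(\log\log N)$ (Theorem VI.2).

The construction extends the idea of [3]: besides generating motion, deliberate mismatches carry measurements across the formation. Several ingredients have precedents. Robots signal by movement in [11] and store information in their positions in [12]. Hierarchical error correction appears in [13], hierarchical bases in [14], and logarithmic quantizers in [15]. The lower bounds adapt the logarithmic spiral of John's theory of rotation and strain [16] and the indistinguishability argument of [8], [9]. The difficulty here is that the signals are themselves distortions. They are read with the same faulty sensors, against a reference that moves and deforms.

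Section II gives the model and Section III treats gradient control. Section IV constructs the law and Section V proves its stability. Section VI establishes the optimal distortion and an application to steering.

## II. Preliminaries

Fix $m\ge2$ and a finite union $\mathcal P$ of closed unit cubes of the integer grid, connected through facets. Examples are a box, a ring, and a shell around a target. The letters $c,C$ and the symbol $O(\cdot)$ denote positive constants and bounds depending only on $m$ and $\mathcal P$. The Euclidean norm is $\|\cdot\|$.

### A. Dense formations

Let $N=2^J$ with $J\ge2$. The points of $\Lambda=N\mathcal P\cap\mathbb Z^m$ are called *sites*. Agent $i$ has position $p_i$ and desired position $p_i^*$. Write $z_{il}=p_l-p_i$ and $z_{il}^*=p_l^*-p_i^*$. The following is assumed throughout.

**Assumption II.1.** The agents are partitioned into teams $T_x$, $x\in\Lambda$. The desired positions of $T_x$ satisfy $\|p_i^*-x\|_\infty\le1/2$, and their convex hull contains $x$. Each team has at least $K$ members, where $K=K(m,\mathcal P)$ is fixed in Section IV-B. Agents in $T_x$ and $T_{x'}$ are neighbors when $\|x-x'\|_\infty\le2$.

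Any sufficiently dense point set in the cells around the sites qualifies. No regularity or genericity is required, and the sensing radius does not grow with $N$.

A *twist* is a vector field $a(x)=v+\Omega x$ with $\Omega^T=-\Omega$. We prescribe a twist and put $V=\max_i\|a(p_i^*)\|$, so $\|\Omega\|\le CV/N$. As in [3], the desired maneuver is $p_i=b+Rp_i^*$ with $R$ orthogonal and $\dot p_i=Ra(p_i^*)$.

### B. Errors and distortion

A *local law* assigns to agent $i$ a function $u_i$ of the current relative positions of its neighbors, with $u_i(Qp)=Qu_i(p)$ for every orthogonal $Q$. It has no memory and can be evaluated in any local frame, even a time-varying one. The closed loop is

$$
\dot p_i=u_i\big((z_{il}+\nu_{il})_l\big)+d_i,\qquad \|\nu_{il}(t)\|\le\delta,\quad\|d_i(t)\|\le\rho. \tag{1}
$$

The errors $\nu_{il}$ and $d_i$ are arbitrary measurable functions. In particular, $\nu_{il}$ and $\nu_{li}$ are unrelated. Statements about derivatives hold almost everywhere.

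The *distortion* is

$$
D(p)=\min_{Q^TQ=I}\ \max_{i,l\text{ neighbors}}\|z_{il}-Qz_{il}^*\|.
$$

It bounds every error in the distance between neighbors. Summing along lattice paths gives, for all pairs of agents,

$$
\|z_{il}-Qz_{il}^*\|\le CD(p)(1+\|z_{il}^*\|). \tag{2}
$$

## III. Gradient control under mismatches

The controller of [3] is

$$
u_i=\sum_l\big[\gamma(\|z_{il}\|^2-\|z_{il}^*\|^2)+\mu_{il}\big]z_{il},\qquad \sum_l\mu_{il}z_{il}^*=a(p_i^*). \tag{3}
$$

Let it run on an undirected subgraph of the sensing graph whose edges span uniformly, meaning that $\max_l|w^Tz_{il}^*|\ge\sigma_0\|w\|$ for all $i$ and $w$, with $\sigma_0>0$. The full sensing graph has this property. Suppose that teams have at most $K'$ members. In this section, constants may also depend on $\sigma_0$ and $K'$.

**Proposition III.1.** Let $\gamma>0$, $\gamma\ge N\max|\mu_{il}|$, $N\ge C$ and $0<\delta\le c$. There are constant range-scale errors of size at most $\delta$ under which every solution of (3), with $d_i=0$, satisfies $\sup_tD(p(t))\ge c\min\{1,\delta N\}$.

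*Proof.* Let $n$ be the number of agents, and let $w_i,w_i^*$ be the positions relative to the respective centroids. Take $\nu_{il}=c\delta\operatorname{sign}(w_i^{*T}z_{il}^*)z_{il}$. Suppose that $D\le\Delta\le1$ for all time. Then these errors are admissible, and $M=\frac12\sum\|w_i\|^2$ is bounded.

Consider $\dot M=\sum w_i^Tu_i$. The error-free gradient terms pair up over the edges and contribute $O(\gamma n\Delta)$. The motion terms contribute $O(\gamma n(\Delta+\delta))$, by (2) and $\sum w_i^{*T}a(p_i^*)=0$. The errors in the gradient terms contribute

$$
2c\gamma\delta\sum_{i,l}\|z_{il}^*\|^2|w_i^{*T}z_{il}^*|+O\big(\gamma\delta nN(\Delta+\delta)\big).
$$

Uniform spanning and $\sum\|w_i^*\|\ge cnN$ give

$$
\dot M\ge\gamma n\big[c\delta N-C(\Delta+\delta)(1+\delta N)\big].
$$

If $\Delta$ is a small multiple of $\min\{1,\delta N\}$, the right side is a positive constant. This contradicts the boundedness of $M$. ∎

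The proposition covers plain gradient control at every gain, and every maneuver at high gain.

## IV. Multiscale formation-motion control

### A. Hierarchical coordinates

By Carathéodory's theorem, each team contains at most $m+1$ *anchors* with convex weights $\lambda_i$ such that $\sum\lambda_ip_i^*=x$. The team's position is $y_x=\sum\lambda_ip_i$.

For $0\le j\le J$, let $\Lambda_j=\Lambda\cap2^j\mathbb Z^m$. Let $\mathcal T_j$ be the Freudenthal triangulation [17] of $N\mathcal P$, cut out by the hyperplanes on which a coordinate, or a difference of two coordinates, lies in $2^j\mathbb Z$. Then $\mathcal T_j$ refines $\mathcal T_{j+1}$. Its edges have the form $e=[x',x'+2^j\sigma]$ with $0\ne\sigma\in\{0,1\}^m$. The *strain* of such an edge is

$$
s_e=4^{-j}\|y_{x'+2^j\sigma}-y_{x'}\|^2-\|\sigma\|^2.
$$

The *level* of a site $x$ is the largest $j\le J$ with $x\in\Lambda_j$. Sites of level $J$ are *corners*, and their number does not depend on $N$. A site of level $j<J$ is the midpoint of a unique edge of $\mathcal T_{j+1}$, whose ends $x^\pm$ are its *parents*. Choose a cube $\mathcal C_x\subset N\mathcal P$ of the $2^{j+1}$-grid containing this edge. For a corner, put $\mathcal C_x=N\mathcal P$.

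The *body frame* $(b,R)$ minimizes $\sum_{x\in\Lambda_J}\|y_x-b-Rx\|^2$ over $b$ and orthogonal $R$. It is used only in the analysis. Define the *defects*

$$
\xi_x=\begin{cases}2^{-j}R^T\big(y_x-\tfrac12(y_{x^+}+y_{x^-})\big),&x\text{ of level }j<J,\\[2pt] N^{-1}\big(R^T(y_x-b)-x\big),&x\text{ a corner}.\end{cases}
$$

Let $\xi_c$ stack the corner defects. By optimality of $(b,R)$, it is orthogonal to every twist restricted to the corners. Put

$$
\kappa=\max\Big\{\|\xi_c\|,\ \max_x\|\xi_x\|_\infty\Big\}.
$$

For $\kappa\le c$, the matrix $R$ is the polar factor of the cross-covariance of $y_x/N$ and $x/N$ over the corners, which is uniformly invertible. Hence $R$ is smooth in $p$, and $\|\dot R\|\le CN^{-1}\max_{\Lambda_J}\|\dot y_x\|$.

Let $y^j$ be the piecewise affine interpolant of $y$ on $\mathcal T_j$. Let $F_x$ be the Jacobian of $y^0$ on a fixed simplex with vertex $x$. For $i\in T_x$, define

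$$
q_i=p_i-y_x-F_x(p_i^*-x),\qquad f_x=\frac{F_x\mathbf e_1}{\max\{\|F_x\mathbf e_1\|,1/2\}},\qquad r_i=f_x^Tq_i.
$$

Thus $q_i$ is the offset of agent $i$ from its place in its team. The *register* $r_i$ is a frame-independent component of that offset.

**Lemma IV.1.** Suppose that $\kappa J\le1$.

(a) For all $j$, $\|\nabla y^j-R\|\le C\kappa J$. Consequently $|s_e|\le C\kappa J$ and $D\le C(\kappa J+\max_i\|q_i\|)$.

(b) If the site $x$ bisects an edge $e$ into $e'$ and $e''$, then $s_e=\frac12(s_{e'}+s_{e''})-\|\xi_x\|^2$.

(c) For $x$ of level $j$, let $\mathbf s_x$ list the strains of the edges of $\mathcal T_j$ in $\mathcal C_x$. There is a constant matrix $\Pi_x$ with $\|\Pi_x\|\le C$ and $\xi_x=\Pi_x\mathbf s_x+O(\kappa^2J^2)$.

Conversely, whenever $D\le1$, all of $\kappa$, $|s_e|$ and $\|q_i\|$ are at most $CD$.

*Proof.* The function $y^j-y^{j+1}$ has nodal values $2^jR\xi_x$ or $0$ on simplices of size $2^j$. Its Jacobian is therefore $O(\kappa)$. Likewise $\nabla y^J-R=O(\kappa)$, and summation gives (a). Part (b) is the parallelogram identity.

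For (c), write $R^T(y_{x'}-b)=x'+2^jw_{x'}$ on $\Lambda_j\cap\mathcal C_x$. By (a),

$$
s_e=2\sigma^T(w_{x'+2^j\sigma}-w_{x'})+O(\kappa^2J^2).
$$

The linear part is the rigidity matrix of a framework of simplices glued along facets, so its kernel consists of the twists. The defect $\xi_x$ is a linear function of $w$ that vanishes on twists. Indeed, for $j<J$ it equals $w_x-\frac12(w_{x^+}+w_{x^-})$. For $j=J$ it is a component of the projection of $w$ onto the orthogonal complement of the twists. Hence it factors through the rigidity matrix. Up to translation and scaling there are finitely many cases, which bounds $\Pi_x$.

The converse follows from $\nabla y^0=Q+O(D)$, where $Q$ attains $D$, and from the minimality of the body frame. ∎

By (c), strains at one scale determine the defects at that scale without any common frame. By (b), coarse strains are nearly averages of fine ones, and averaging does not amplify measurement errors. It remains to transport the averages.

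### B. Lines of relays

For every site $x$ of level $j\ge1$ and every edge $e$ of $\mathcal T_j$ in $\mathcal C_x$, we need a lattice path from the midpoint of $e$ to $x$. We call it a *line*.

**Lemma IV.2.** The lines can be chosen so that those ending at level $j$ have at most $C2^j$ sites, and each site lies on at most $C$ lines.

*Proof.* Boundedly many lines end at corners, and shortest paths suffice for them. Let $j<J$. Every coordinate of the center of $\mathcal C_x$ is an odd multiple of $2^j$, and $x$ shares at least one of these coordinates. The midpoint of $e$ has a coordinate that is an odd multiple of $2^{j-1}$.

Start at the midpoint. Keep that coordinate fixed and move the others to their central values. Then move the remaining coordinate to the center. Finally go to $x$, keeping a shared coordinate fixed, and erase any loops.

Since $m\ge2$, every site visited has a coordinate that is an odd multiple of $2^{j-1}$ or $2^j$. A given site has this property for at most $2m$ values of $j$. For each of them it lies in boundedly many cubes $\mathcal C_x$. ∎

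Assign to each line one non-anchor agent, a *relay*, at each of its sites. No agent serves two lines. We fix $K$ large enough to accommodate three copies of every line. The extra copies are used only in Section VI-A.

### C. The control law

Let $g>0$ be a gain and let $\theta=\theta(m,\mathcal P)>0$ be small. Put

$$
\Gamma=gJ^3/\theta^3,\qquad\eta=\theta/J^2.
$$

We use two odd, continuous, nondecreasing staircases, affine between the following plateaus:

$$
\begin{aligned}
\phi(r)&=h&&\text{for }|r-h|\le h/2,&&h\in4^{\mathbb Z},\\
S(r)&=\zeta&&\text{for }|r-\zeta|\le\eta\zeta/4,&&\zeta\in(1+\eta)^{\mathbb Z}.
\end{aligned}
$$

Both are 6-Lipschitz, and $|S(r)-r|\le\eta|r|$.

Each agent of $T_x$ forms an estimate $\hat{\mathbf s}_x$. At level $0$ it measures the strains directly. At higher levels it takes $\hat s_e=S(r_l)$, where $l$ is the last relay of the line for $(e,x)$.

Each relay $i$ has a command $\chi_i$. The first relay of a line for $e$ is at the midpoint of $e$, so it has estimates for both halves $e',e''$. The line's *input* is $\frac12(\hat s_{e'}+\hat s_{e''})$, and the first command is $S$ of the input. Every later relay uses $\chi_i=S(r_l)$, where $l$ is its predecessor.

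With $\hat\xi_x=\Pi_x\hat{\mathbf s}_x$ and $\phi$ acting componentwise, set

$$
\alpha_x=\begin{cases}-g(2-j/J)\,\phi(\hat\xi_x),&x\text{ of level }j<J,\\ -(g/J)\,\hat\xi_x,&x\text{ a corner}.\end{cases} \tag{4}
$$

The factor $2-j/J$ lets each team move slightly faster than its parents. The law for $i\in T_x$ is

$$
u_i=F_xa(p_i^*)+\begin{cases}-\Gamma(q_i-\chi_if_x),&i\text{ a relay},\\ F_x\alpha_x-(g/J)q_i,&\text{otherwise}.\end{cases} \tag{5}
$$

Every quantity in (5) involves only teams within sup-distance 2 of $x$. The scalars are invariant under isometries, and the vectors are linear combinations of relative positions. Hence (5) is a local law. It is locally Lipschitz, with constant $O(\Gamma+V)$ where $D\le1$. Its first term has the form $\sum_l\mu_{il}z_{il}$ with constant motion parameters, as in (3).

## V. Stability analysis

We say that the formation *maneuvers with accuracy $\epsilon$* if

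$$
\begin{aligned}
D(p)&\le CJ\epsilon,\\
\|\dot b+\dot Rx-Ra(x)\|&\le Cg\epsilon/J&&\text{for all }x\in N\mathcal P,\\
\|\dot p_i-Ra(p_i^*)\|&\le CgJ^4\epsilon&&\text{for all }i.
\end{aligned} \tag{6}
$$

These bound the errors in the shape, the collective motion and the individual velocities.

**Theorem V.1.** There are constants $\theta,c,C$, depending only on $m$ and $\mathcal P$, with the following property. Let $g>0$ satisfy $g\ge CJ^2V$, and put

$$
\epsilon(t)=e^{-cgt/(JN)}D(p(0))+J^3\delta+J\rho/g.
$$

If $\epsilon(0)\le c/J^2$, then every solution of (1), (5) exists for all $t\ge0$ and maneuvers with accuracy $\epsilon(t)$.

In the proofs, constants do not depend on $\theta$ until it is fixed at the end. From now on $\hat s_e$, $\hat\xi_x$, $\alpha_x$ and $\chi_i$ denote values computed from erroneous measurements. They may differ between members of a team. Let $\bar\alpha_x$ be the $\lambda$-weighted mean of the anchors' values of $\alpha_x$.

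We work at a scale $k\in4^{\mathbb Z}$ satisfying

$$
V\le\theta g/J^2,\qquad k\le\theta/J^2,\qquad\rho\le\theta gk/J,\qquad\delta\le\theta k. \tag{7}
$$

Let $\mathcal B_k$ be the set of configurations with

$$
\kappa\le k,\qquad\|q_i\|\le kJ/\theta\ \text{ for all }i,\qquad|r_l-s_e|\le k, \tag{8}
$$

where the last condition applies to the last relay $l$ of each line for $e$.

**Lemma V.2.** Assume (7). While $p\in\mathcal B_k$, we have $\|\alpha_x\|\le Cgk$ and

$$
\dot y_x=R(a(x)+\bar\alpha_x)+O(\theta gk/J),\qquad|\dot s_e|\le Cgk2^{-j}\quad(e\in\mathcal T_j). \tag{9}
$$

Agents other than relays satisfy $\dot q_i=-(g/J)q_i+O(gk)$. Relays satisfy

$$
\begin{aligned}
\dot q_i&=-\Gamma(q_i-\chi_if_x)+O(\Gamma\delta+gk),\\
\dot r_i&=-\Gamma(r_i-\chi_i)+O(\Gamma\delta+gk).
\end{aligned} \tag{10}
$$

Registers are read with error $O(\delta)$, and (6) holds with $\epsilon=k/\theta^4$.

*Proof.* We have $F_x=R+O(kJ)$, $\|f_x\|=1$ and $\|q_i\|\le1$. Thus $F_x$, $f_x$, $q_i$, $r_i$ and the finest strains are measured with error $O(\delta)$. By (8), all estimates satisfy $|\hat s_e-s_e|\le Ck$. Lemma IV.1(c) then gives $\|\hat\xi_x\|\le Ck$, so $\|\alpha_x\|\le Cgk$. Also $|\chi_i|\le CkJ/\theta\le C$.

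Average (1) over the anchors, using $\sum\lambda_iq_i=0$ and $\sum\lambda_ia(p_i^*)=a(x)$. The error in the formula for $\dot y_x$ is at most

$$
C(kJ+\delta)(V+gk)+Cg\delta/J+\rho\le C\theta gk/J.
$$

It follows that

$$
\dot s_e=2\big(R\sigma+O(kJ)\big)^T\big(R\Omega\sigma+O(gk2^{-j})\big).
$$

Since $\sigma^T\Omega\sigma=0$ and $kJ\|\Omega\|\le Cgk/N$, this proves (9).

Next, $\dot F_x=R\Omega+O(gk)$, so

$$
\dot y_x+\dot F_x(p_i^*-x)=F_xa(p_i^*)+O(gk).
$$

Subtracting this from (1) gives the equations for $q_i$. The equation for $r_i$ follows because $|q_i^T\dot f_x|\le C(kJ/\theta)(V+gk)\le Cgk$.

The first and third lines of (6) follow from Lemma IV.1(a) and (5). At the corners,

$$
R^T\dot y_x=R^T(\dot b+\dot Rx)+N\dot\xi_x+O((V+gk)k),
$$

while (4) and (9) give $R^T\dot y_x=a(x)+O(gk/J)$. Projection onto the twists removes $\dot\xi_c$ and proves the second line. ∎

The next lemma shows that errors do not accumulate along a line. Call a closed interval *$\beta$-safe* if $S=\zeta$ on $[\zeta-3\beta,\zeta+3\beta]$ for each endpoint $\zeta$. Put $\tau=\theta/(gJ)$, so $\Gamma\tau=J^2/\theta^2$.

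**Lemma V.3.** Consider a line of $\ell$ relays during $[t_0,t]$. Suppose that $|\dot r_i+\Gamma(r_i-\chi_i)|\le\Gamma\beta$, that reading errors are at most $\beta$, and that the input stays in a $\beta$-safe interval $I$. Suppose also that one of the following holds:

- all registers lie in $I$ at time $t_0$;
- $t-t_0\ge\ell\tau$, and $\operatorname{dist}(r_i,I)\le\beta e^{\Gamma\tau}$ throughout.

Then at time $t$ every register is within $2\beta$ of $I$, and $S$ maps every reading of it into $I$.

*Proof.* If $\chi_i\in I$ from time $t'$ on, then for $t''\ge t'$,

$$
\operatorname{dist}(r_i(t''),I)\le e^{-\Gamma(t''-t')}\operatorname{dist}(r_i(t'),I)+\beta.
$$

This is at most $2\beta$ immediately in the first case, and after time $\tau$ in the second. Readings are then within $3\beta$ of $I$. By safety and monotonicity, the next command lies in $I$. The first command always lies in $I$, so induction along the line completes the proof. ∎

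**Lemma V.4.** Assume (7) and $\delta\le\theta^3k/J^3$. If $p\in\mathcal B_k$ on $[t_0,t_1]$, then on $[t_0+CN\tau,t_1]$,

$$
\|\hat\xi_x-\xi_x\|\le C\theta k,\qquad|r_l-s_e|\le C\theta k,\qquad|\chi_i|\le CkJ, \tag{11}
$$

where $l$ is as in (8). If $t_0=0$ and $D(p(0))\le\theta k$, then (11) holds on all of $[0,t_1]$.

*Proof.* Take $\beta=\theta^2k/J^3$. Then $\delta\le\theta\beta$ and $gk=\theta\Gamma\beta$. For small $\theta$, Lemma V.2 supplies the two error bounds required in Lemma V.3. Moreover $CkJ/\theta\le\beta e^{\Gamma\tau}$.

A plateau value $\zeta$ can serve as a safe endpoint when $|\zeta|\ge12\beta/\eta$. Hence any interval in $[-CkJ,CkJ]$ becomes safe after its ends are moved outward by at most

$$
C\eta kJ+48\beta/\eta\le C\theta k/J. \tag{12}
$$

We show by induction that the estimates for edges of $\mathcal T_j$ have errors at most $E_j$, where

$$
E_0=C\theta k,\qquad E_{j+1}=E_j+C\theta k/J. \tag{13}
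$$

In particular $E_j\le C\theta k\le k$. Direct measurement gives the case $j=0$.

Consider a line for an edge $e$ of $\mathcal T_{j+1}$. By Lemma IV.1(b), its input is within $E_j+mk^2$ of $s_e$. During the delay $\ell\tau\le C2^j\tau$, the strain changes by at most $Cgk\tau=C\theta k/J$, by (9). On $[t-\ell\tau,t]$ the input therefore stays in

$$
I_0=\{s:|s-s_e(t)|\le E_j+C\theta k/J\}. \tag{14}
$$

Enlarge $I_0$ by (12) and apply Lemma V.3. This proves (13) and the bounds on $r_l$ and $\chi_i$. The delays over all levels sum to at most $CN\tau$. Finally, Lemma IV.1(c) and $k^2J^2\le\theta k$ give the bound on $\hat\xi_x$.

If $D(p(0))\le\theta k$, all initial strains and registers are $O(\theta k)$. Choose the constant in $E_0$ large enough that, for $t<\ell\tau$, the interval $I_0$ contains $0$ and all initial registers. The first case of Lemma V.3 then covers these times. ∎

**Lemma V.5.** Assume (7), $p\in\mathcal B_k$ and (11). Let $h\in\{k,k/4\}$.

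(a) If $\|\xi_c\|\ge3h/4$, it decreases at rate at least $gh/(2JN)$.

(b) Let $x$ have level $j<J$, and suppose $\|\xi_{x^\pm}\|_\infty\le h$. Every component of $\xi_x$ of modulus at least $3h/4$ decreases in modulus at rate at least $gh/(2J2^j)$.

*Proof.* Differentiate the minimum that defines the body frame. Since $\xi_c$ is orthogonal to $a$, equations (4), (9) and (11) give

$$
N\frac{d}{dt}\|\xi_c\|\le-\frac gJ\big(\|\xi_c\|-C\theta k\big),
$$

which proves (a).

For (b), the affine field $a$ cancels in the midpoint difference. The term containing $\dot R$ is $O((V+gk)k)$. Therefore

$$
2^j\dot\xi_x=\bar\alpha_x-\tfrac12(\bar\alpha_{x^+}+\bar\alpha_{x^-})+O(\theta gk/J).
$$

Suppose a component of $\xi_x$ is at least $3h/4$. Every estimate of it is at least $h/2$, so that component of $\bar\alpha_x$ is at most $-g(2-j/J)h$.

The parents have level at least $j+1$, and their estimated defects have sup-norm at most $3h/2$. Hence

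$$
\|\bar\alpha_{x^\pm}\|_\infty\le g\big(2-(j+1)/J\big)h.
$$

This includes corner parents, for which the left side is at most $3gh/4$. The chosen component of $2^j\dot\xi_x$ is thus at most $-gh/J+C\theta gk/J\le-gh/(2J)$. Negative components are symmetric. ∎

*Proof of Theorem V.1.* Call $k$ admissible if it satisfies (7) and $\delta\le\theta^3k/J^3$.

*Invariance.* Let $k$ be admissible and $D(p(0))\le\theta k$. By Lemma IV.1, the inequalities (8) are initially strict. As long as they hold, so does (11). Lemma V.5 with $h=k$ then gives $\kappa\le3k/4$. The equations for $q_i$ give $\|q_i\|\le CkJ$, and (11) gives $|r_l-s_e|\le C\theta k$.

For small $\theta$, these bounds are strictly stronger than (8). The solution therefore never leaves $\mathcal B_k$. Its velocity is bounded there, so it exists for all time.

*Contraction.* Let $k$ be admissible and $p\in\mathcal B_k$ for all $t\ge t_0$. After time $CN\tau$, (11) holds. Apply Lemma V.5 with $h=k/4$, first to the corners and then to levels $J-1,\dots,0$. Once the higher levels remain below $k/4$, level $j$ does so within a further time $8J2^j/g$. These times sum to at most $16JN/g$.

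Within time $3J/g$ of the onset of (11), we also have

$$
\|q_i\|\le(e^{-3}+C\theta)kJ/\theta\le kJ/(4\theta).
$$

The last condition defining $\mathcal B_{k/4}$ follows from (11). Hence $p\in\mathcal B_{k/4}$ for all $t\ge t_0+CJN/g$.

*Conclusion.* Fix $\theta$ small enough for all the preceding steps, and put

$$
k_*=\max\{J^3\delta/\theta^3,\ J\rho/(\theta g)\}.
$$

Start from the least $k\in4^{\mathbb Z}$ with $k\ge\max\{k_*,D(p(0))/\theta\}$. If this maximum is zero, use arbitrarily small $k$. The hypotheses make $k$ admissible. Apply invariance, and then contraction for as long as $k/4\ge k_*$. At each time $t$, the solution lies in $\mathcal B_k$ for an admissible $k\le C\epsilon(t)$. Lemma V.2 gives (6). ∎

## VI. Optimal distortion and steering

### A. A known error bound

The extra factor $J^3$ in Theorem V.1 comes from the transmission of strains. When $\delta$ is known, a vernier code removes it.

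**Theorem VI.1.** Let $0<\delta\le c/J^2$, and let $g>0$ satisfy $g\ge\max\{CJ^2V,\ J\rho/\delta\}$. There is a locally Lipschitz local law under which every solution of (1) with $D(p(0))\le\delta$ maneuvers with accuracy $\delta$ for all $t\ge0$. In particular,

$$
\sup_{t\ge0}D(p(t))\le C\delta\log N.
$$

*Proof.* Take $k\in4^{\mathbb Z}$ with $\delta\le\theta k<4\delta$, so that (7) holds. We keep (4) and (5) and change only the lines.

*The code.* Let $\beta=C_1\delta$. Replace $S$ by the staircase that equals $\zeta$ within distance $3\beta$ of each $\zeta\in8\beta\mathbb Z$ and is affine in between. Any interval becomes safe after enlargement by at most $8\beta$ at each end.

Let $H=C_2\delta\ge32\beta$. Let $\omega_\pm$ be the triangular waves with slopes $\pm1$, breakpoints $\pm H+4H\mathbb Z$, and $\omega_\pm(s)=s$ on $[-H,H]$. Both are bounded by $3H$. For each odd integer $n$, one of them is affine on $I_n=[(n-2)H,(n+2)H]$.

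Replace a line with input $s$ by three lines with inputs

$$
s,\qquad J\omega_+(s),\qquad J\omega_-(s).
$$

Let $o,o_+,o_-$ be the values of $S$ at the readings of their last registers. For odd $n$, take the sign for which $\omega_\pm$ is affine on $I_n$. Let $\hat s^{(n)}$ be the point of $I_n$ at which $J\omega_\pm$ is closest to $o_\pm$. Choose a Lipschitz partition of unity $(\psi_n)$, with $\psi_n$ supported within $5H/4$ of $nH$, and decode by

$$
\hat s_e=\sum_{n\text{ odd}}\psi_n(o)\,\hat s^{(n)}.
$$

The last condition in (8) now refers to the first of the three lines.

*Velocity bounds.* We will choose $\theta$ last, so that $H\le k$. Always $|\hat s_e-o|\le4H$, so $|\hat s_e-s_e|\le Ck$ in $\mathcal B_k$. The two new inputs are bounded by $3kJ$. Lemma V.2 therefore holds with constants independent of $C_1$ and $C_2$. Since $gk\le4\Gamma\delta$, we can fix $C_1\ge1$ so that the error bounds in Lemma V.3 hold. Again $CkJ/\theta\le\beta e^{\Gamma\tau}$ for small $\theta$.

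*Decoding.* Suppose that the interval $I_0$ in (14) has length at most $H/2$. By Lemma V.3, $o$ is within $8\beta\le H/4$ of $I_0$. Hence $I_0\subset I_n$ whenever $\psi_n(o)\ne0$. The same lemma places $o_\pm$ within $8\beta$ of $J\omega_\pm(I_0)$. Each contributing $\hat s^{(n)}$, and thus $\hat s_e$, is then within

$$
8\beta/J\le C\theta k/J
$$

of $I_0$. This estimate replaces (12).

For $t<\ell\tau$, the interval $I_0$ contains $0$ and the initial registers. Then $J\omega_\pm(I_0)=JI_0\supset I_0$, so the first case of Lemma V.3 applies to all three lines.

The recursion (13) therefore holds with constants independent of $C_2$. It bounds the length of every $I_0$ by $C\theta k\le4C\delta$. Fix $C_2$ so that this is at most $H/2$, which closes the induction, and then fix $\theta$. Lemma V.3 also gives the other two bounds in (11).

The invariance step in the proof of Theorem V.1 now keeps $p$ in $\mathcal B_k$. Lemma V.2 completes the proof. ∎

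### B. Lower bounds

**Theorem VI.2.** Let $\delta,\rho>0$ and $p(0)=p^*$.

(a) Suppose that $J\ge C$, $\delta J\le1$ and $\rho\ge V\delta J$. For every local law with $u_i(p^*)=a(p_i^*)$, some solution of (1) reaches $D\ge c\delta\log N$.

(b) Consider any well-posed causal deterministic controller with $\|u_i\|\le U$, where $U\ge\rho$. It may use the history of all measurements in a common frame. For some admissible errors, the distance between two neighbors deviates from its desired value by at least

$$
c\delta\left\lfloor\frac{\log N}{\log(5U/\rho)}\right\rfloor.
$$

*Proof.* Choose the origin so that $[0,N]^m\subset N\mathcal P$.

(a) Let $Z_s(x)$ be the rotation of the first two coordinates through the angle $s\log(1+\|x\|)$, and put $\Phi_s(x)=Z_s(x)x$. For $\|x'-x\|\le C$,

$$
\Phi_s(x')-\Phi_s(x)=Z_s(x)(x'-x)+O(s). \tag{15}
$$

Let $(b_0,R_0)$ be the exact maneuver starting at $(0,I)$. Prescribe $p_i=b_0+R_0\Phi_{s(t)}(p_i^*)$, where $s$ increases slowly from $0$ to $c\delta$.

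By (15), admissible measurement errors make agent $i$ see exactly its desired neighborhood, rotated by $R_0Z_s(p_i^*)$. Its input is then $R_0Z_s(p_i^*)a(p_i^*)$. This differs from the prescribed $\dot p_i$ by at most $CsJV+C|\dot s|NJ$. For small $c$ and $\dot s$, that is at most $\rho$. The prescribed trajectory is therefore a solution of (1).

At the end, $y_{x+\mathbf e_1}-y_x=R_0Z_s(x)\mathbf e_1+O(s)$. Its values at $x=0$ and $x=(N-1)\mathbf e_1$ differ by at least $cs\log N-Cs$. Both are within $D$ of the same vector $Q\mathbf e_1$, which proves (a).

(b) Let $B=\lceil4U/\rho\rceil$ and $L=\lfloor\log N/\log B\rfloor$. Define the *stretch* of a lattice segment $[x,x+\ell\mathbf e_1]$ as $\|y_{x+\ell\mathbf e_1}-y_x\|/\ell$. Initially some segment of length $B^L$ has stretch $1$.

Suppose that a segment of length $B\ell$ has stretch $A\ge1$. First consider continuing without errors for time $T=\delta\ell/(2\rho)$. The ends approach by at most $2UT\le\delta B\ell/4$. One of its $B$ pieces, say $[x^0,x^0+\ell\mathbf e_1]$, then has stretch at least $A-\delta/4$. Let $w$ be a unit vector along its final end-to-end displacement.

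Now continue instead with the disturbances

$$
d_i=\frac\rho\ell\min\{\ell,\max\{0,x_1-x_1^0\}\}\,w,\qquad i\in T_x.
$$

During time $T$, they change the relative position of two neighbors by at most $2\rho T/\ell=\delta$. Measurement errors can cancel these changes, so the controller produces the same inputs as before. The chosen piece gains stretch $\delta/2$ and ends with stretch at least $A+\delta/4$.

After $L$ such steps, two adjacent sites satisfy $\|y_{x'}-y_x\|\ge1+L\delta/4$. Write $y_{x'}-y_x=\sum\pi_ip_i$, where $\sum\pi_i=0$ and $\sum|\pi_i|=2$. Then

$$
\|y_{x'}-y_x\|^2=-\tfrac12\sum_{i,l}\pi_i\pi_l\|z_{il}\|^2.
$$

If all distance errors between neighbors are at most $\Delta$, this is at most $(1+C\Delta)^2$. Hence $\Delta\ge cL\delta$. ∎

The law of Theorem VI.1 satisfies $u_i(p^*)=a(p_i^*)$. Under the conditions of (a), its distortion is therefore optimal up to a constant.

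With the least permitted $g$, its inputs along these solutions are bounded by $CJ^5(V+\rho)$. If $V/\rho$ is bounded by a fixed power of $J$, part (b) gives a lower bound of order $\delta\log N/\log\log N$ for every controller with the same input bound.

### C. Steering by a bounded number of agents

The maneuver need not be known to the whole formation. Let $w(t,\cdot)$ be a twist, measurable in $t$, with $\|w(t,x)\|\le W$ at the corners. Suppose that only the anchors of the corners know it, and that they add $F_xw(t,x)$ to their inputs. The number of these agents does not depend on $N$.

**Corollary VI.3.** Theorem V.1 remains true with $\epsilon(t)$ increased by $W/g$, and with $a+w$ in place of $a$ in the second line of (6).

*Proof.* Absorb $w$ into the corner terms $\bar\alpha_x$, and add $k\ge16W/g$ to the definition of admissibility. The bound $\|\bar\alpha_x\|\le Cgk$ persists. In Lemma V.5(a), $w$ is orthogonal to $\xi_c$. In Lemma V.5(b), a corner parent satisfies $\|\bar\alpha_x\|_\infty\le3gh/4+W\le gh$, which suffices. At the corners, $R^T\dot y_x=a(x)+w(t,x)+O(gk/J)$. The rest of the proof is unchanged. ∎

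Without errors, and for $W\le cg/J^2$, the formation thus eventually follows an arbitrary command with velocity error $O(W/\log N)$ and distortion $O((W/g)\log N)$.

## VII. Conclusions

For dense formations near their desired shape, persistent sensing errors need only be amplified by the logarithm of the size. This holds for the memoryless, frame-free agents of [3], during a prescribed translation and rotation, and the order is optimal under the conditions of Theorem VI.2(a).

The results concern scaling. The team size $K$ and the other constants are large, the agents have assigned roles, and the design is computed centrally before deployment. Thin shapes and minimally rigid sensing graphs are not covered. It also remains open whether a law that does not know $\delta$ can attain the gain $O(\log N)$.
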